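# Mean-field inference of XY ferromagnets: an error bound at all temperatures and re-entrant network reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large the error of mean-field inference can be for planar spins on an arbitrary finite network. For a ferromagnet in zero field, with any non-negative couplings and no isolated sites, each entry of the inverse correlation matrix differs from that of $L/T$ by at most $3\sqrt{d_id_j}$. Here $L$ is the weighted Laplacian, $T$ is any temperature and $d_i$ are the degrees. The order of the bound is optimal. On a fixed connected graph, the off-diagonal error converges as $T\to0$ to a statistic of the random spanning tree. For equal couplings $J>0$ and degrees at most $d$, sorting the inferred couplings recovers every graph if $T>3Jd/2$ or $T<J/(4d+1)$. Up to constant factors, it fails on some graph throughout the interval in between. For $T\le J/(10d)$, order $d^3N\ln N$ independent samples of the $N$ spins suffice, however low the temperature. The low-temperature recovery can fail for clock spins. Hermitian couplings are not recovered as $T\to0$ if their product around some cycle is not real.

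---

The simplest way to infer the couplings of a spin system is to invert its two-point correlation matrix $C$ and read off the off-diagonal entries [1, 2]. The recipe comes from mean-field theory, and there is little reason to trust it when couplings are few and strong. For discrete spins, $C^{-1}$ vanishes on the missing links of a tree, but cycles in general require higher correlations [3]. For Ising spins, mean-field inversion breaks down at low temperature [4], as do several other simple reconstruction algorithms [5].

Tyagi, Pagnani, Antenucci, Ibáñez Berganza and Leuzzi [6] adapted the recipe to XY spins, with the phases of interacting optical modes in mind. They derived it for complete graphs and also tested it on sparse random ferromagnets, far below the critical temperature. Missing links were assigned non-zero couplings, but these stayed well below the true ones. Later numerical work turned to pseudolikelihood [7], which, like score matching [8], uses more of the data than $C$. To our knowledge, it has not been asked whether the separation seen in [6] holds on general graphs, or at which temperatures.

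What is known about $C^{-1}$ does not settle this. Weak-coupling expansions relate it to the couplings; see [9] for a recent one in oscillator networks. In the harmonic approximation, the phase covariance is $T$ times the pseudo-inverse of the Laplacian, a fact used for inference in [10, 11]. That approximation applies to a fixed graph as $T\to0$. It gives no error bound at fixed $T$ on a large graph, which may have vortices, weak links and no long-range order. Mermin's inequality [12] bounds $C^{-1}$ from above as a quadratic form. The infrared bound [13] gives $C^{-1}\succeq L/2T$, but needs reflection positivity. Neither determines individual entries.

In the present work we prove that every finite zero-field XY ferromagnet without isolated sites satisfies

$$\left|(C^{-1})_{ij}-L_{ij}/T\right|\le 3\sqrt{d_id_j}\qquad\text{for all } i,j \text{ and } T>0. \tag{1}$$

True couplings thus grow like $1/T$, while spurious ones stay bounded, uniformly in the size of the system. An exact identity first bounds the spurious couplings by fluctuations of the local energy. The Lee–Yang theorem, combined with the Schwarz–Pick lemma, then bounds the variance of that energy by twice the degree.

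Section 1 proves (1) and computes the error at zero temperature. Section 2 treats Hermitian couplings. In Sec. 3 we find, up to constant factors, the temperatures at which all networks with equal couplings and given maximum degree are reconstructed. Section 4 deals with finite data sets, and Sec. 5 lists open points.

## 1. Inference error in the XY model with ferromagnetic couplings

We consider $N\ge2$ spins $z_i=e^{\mathrm i\phi_i}$ in equilibrium at temperature $T$, with

$$\mathcal H=-\sum_{(ij)\in E}\mathrm{Re}\,(\bar z_iJ_{ij}z_j). \tag{2}$$

The matrix $J$ is Hermitian with zero diagonal, and $E$ is the set of links, the pairs with $J_{ij}\neq0$. Site $i$ has $d_i$ neighbors. Isolated sites decouple, so we assume $d_i\geq1$. We set $K=J/T$ and

$$C_{ij}=\langle z_i\bar z_j\rangle,\qquad \hat K_{ij}=-(C^{-1})_{ij},\qquad \hat J_{ij}=T\hat K_{ij}\qquad(i\ne j\text{ in }\hat K,\hat J). \tag{3}$$

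The matrix $C$ is positive definite, because the Gibbs density is positive.

A ferromagnet has $J_{ij}\ge0$. Then $C_{ij}=\langle\cos(\phi_i-\phi_j)\rangle$, and the Laplacian is $L_{ij}=-J_{ij}$, $L_{ii}=\sum_kJ_{ik}$. In a finite system at zero field the response matrix $C^x$ of [6] equals $C/2$, so the zero-field formula of [6] returns $2\hat K$ off the diagonal. The factor 2 does not affect the sorting of the couplings.

### 1.1. Integration by parts approach

In this subsection $J$ is any Hermitian matrix. We use the scalar product $\langle F\bar F'\rangle$ with norm $\|F\|$, and write $\mathrm{Var}\,F=\|F-\langle F\rangle\|^2$ and $\partial_i=\partial/\partial\phi_i$. The local field is $H_i=\sum_kK_{ik}z_k$. The local energy, in units of $-T$, is $\varepsilon_i=\mathrm{Re}(\bar z_iH_i)$. Define

$$\psi_i=z_i\Big(1+\frac{\mathrm i}{T}\partial_i\mathcal H\Big)=z_i-\tfrac12H_i+\tfrac12z_i^2\bar H_i=z_i-H_i+z_i\varepsilon_i. \tag{4}$$

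Integration by parts gives, for every smooth $F$,

$$\langle\psi_iF\rangle=\mathrm i\langle z_i\,\partial_iF\rangle. \tag{5}$$

Taking $F=\bar z_k$ yields $\langle\psi_i\bar z_k\rangle=\delta_{ik}$. Taking $F=\bar\psi_j$ yields the Gram matrix $G_{ij}=\langle\psi_i\bar\psi_j\rangle$:

$$G_{ii}=1+\sum_kK_{ik}C_{ki},\qquad G_{ij}=-\tfrac12\left(K_{ij}+\bar K_{ij}\langle z_i^2\bar z_j^2\rangle\right)\quad(i\neq j). \tag{6}$$

In particular, $G$ vanishes on missing links.

Let $P$ be the orthogonal projection on the complex span of $z_1,\dots,z_N$. The relations $\langle\psi_i\bar z_k\rangle=\delta_{ik}$ say that $P\psi_i=\sum_k(C^{-1})_{ik}z_k$. The Gram matrix of the $P\psi_i$ is therefore $C^{-1}$, and

$$C^{-1}=G-R,\qquad R_{ij}=\langle r_i\bar r_j\rangle,\qquad r_i=(1-P)\psi_i. \tag{7}$$

The resulting inequality $C^{-1}\preceq G$ is of Cramér–Rao type, and is essentially that of [12]. Our task is to control the remainder $R$. Terms linear in the spins can be dropped from (4), so

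$$r_i=\tfrac12(1-P)\,z_i^2\bar H_i=(1-P)\,\xi_i,\qquad \xi_i=z_i\big(\varepsilon_i-\langle\varepsilon_i\rangle\big). \tag{8}$$

We arrive at the exact relation

$$\hat K_{ij}=\tfrac12\left(K_{ij}+\bar K_{ij}\langle z_i^2\bar z_j^2\rangle\right)+R_{ij},\qquad |R_{ij}|^2\le R_{ii}R_{jj},\qquad R_{ii}\le\mathrm{Var}\,\varepsilon_i. \tag{9}$$

For real couplings, $R$ is real and the first term is $K_{ij}\langle\cos^2(\phi_i-\phi_j)\rangle$.

### 1.2. Fluctuations of the local energy

For the rest of this section $J_{ij}\ge0$. We use the Lee–Yang theorem for plane rotators [14, 15], which is also the case $D=2$ of [16, Theorem 1.1]:

> The partition function of a finite XY ferromagnet in complex fields $(h^x_k,h^y_k)$ does not vanish if $\mathrm{Re}\,h_k^x>|\mathrm{Im}\,h^y_k|$ at every site.

Deriving moment inequalities from this property goes back to Newman [17]. Here we need a bound that does not grow with the couplings.

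Fix a site $i$. By rotation invariance we may set $z_i=1$. Its links then act as fields on its neighbors $k\sim i$, and we make these fields complex:

$$Z(a,b)=\int\prod_{k\ne i}d\phi_k\,\exp\Big[\sum_{(kl)\not\ni i}K_{kl}\cos(\phi_k-\phi_l)+\frac12\sum_{k\sim i}(a_kz_k+b_k\bar z_k)\Big].$$

The physical point is $a_k=b_k=K_{ik}$. Since $h^x_k=(a_k+b_k)/2$ and $h_k^y=\mathrm i(a_k-b_k)/2$, we have $Z\ne0$ whenever all $a_k,b_k$ lie in the open right half-plane. The fields on the other sites are sent to zero by Hurwitz's theorem, as $Z$ does not vanish identically. On this domain define

$$u_k=2\,\partial_{a_k}\ln Z,\qquad v_k=2\,\partial_{b_k}\ln Z.$$

We first show that $\mathrm{Re}\,u_k\ge0$. At fixed values of the other angles, the integral over $\phi_k$ has the form

$$\int\frac{d\phi}{2\pi}\,e^{\alpha z+\beta\bar z}=\sum_{n\geq0}\frac{(\alpha\beta)^n}{n!^2},$$

where $\alpha-a_k/2$ and $\beta$ are bounded and independent of $a_k$. The sum has modulus at most $e^{2\sqrt{|\alpha\beta|}}$, so $Z$ is entire of order at most $1/2$ in $a_k$. Hadamard's factorization gives $u_k=2\sum_n(a_k-\omega_n)^{-1}$, where the zeros satisfy $\mathrm{Re}\,\omega_n\le0$. Every term has positive real part, which proves the claim.

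By the Schwarz–Pick lemma, a holomorphic function $f$ on the right half-plane with $\mathrm{Re}f\ge0$ satisfies

$$|f'(s)|\le \frac{\mathrm{Re}f(s)}{\mathrm{Re}\,s}. \tag{10}$$

The unit length of the spin now enters. It gives $4\,\partial_{a_k}\partial_{b_k}Z=Z$, that is,

$$2\,\partial_{b_k}u_k=1-u_kv_k.$$

Put $a_l=b_l=tK_{il}$ for all $l\sim i$, with $\mathrm{Re}\,t>0$. At such points the reflection $\phi\to-\phi$ gives $u_k=v_k$. Call this common value $m_k(t)$, so that $m_k(1)=C_{ik}$. Applying (10) to $u_k$ as a function of $b_k$ alone, we obtain

$$\left|1-m_k(t)^2\right|\le\frac{2\,\mathrm{Re}\,m_k(t)}{K_{ik}\,\mathrm{Re}\,t}. \tag{11}$$

In particular $m_k$ never vanishes. At $t=1$ we get $C_{ik}>0$ and $K_{ik}(1-C_{ik}^2)\le2C_{ik}$, whence $K_{ik}(1-C_{ik})\le1$.

By (11), the function $f=1/m_k-m_k$ is holomorphic and obeys $|f(t)|\le2/(K_{ik}\mathrm{Re}\,t)$. Cauchy's formula on the circle $|t-1|=\varrho=1/\sqrt2$ gives

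$$|f'(1)|\le\frac{2}{K_{ik}\varrho}\int_0^{2\pi}\frac{d\vartheta}{2\pi(1+\varrho\cos\vartheta)}=\frac{2}{K_{ik}\varrho\sqrt{1-\varrho^2}}=\frac4{K_{ik}}.$$

Since $f'(1)=-(1+C_{ik}^{-2})\,m_k'(1)$, it follows that $K_{ik}|m_k'(1)|\le2$. Equation (10) applied to $m_k$ also gives $|m_k'(1)|\le1$. These bounds control the local energy, because

$$\mathrm{Var}\,\varepsilon_i=\frac{d^2\ln Z}{dt^2}\Big|_{t=1}=\sum_{k\sim i}K_{ik}\,m_k'(1).$$

Finally, evaluate $u_k$ at $a_k=K_{ik}/s$, $b_k=K_{ik}s$, with the other fields at their physical values. This is a function on the right half-plane with non-negative real part. Its derivative at $s=1$ is $\frac12K_{ik}(1-\langle z_k^2\rangle)=K_{ik}\langle\sin^2\phi_k\rangle$, which by (10) is at most $C_{ik}\le1$. We have proved the following.

**Lemma 1.** *In every finite zero-field XY ferromagnet,*

$$K_{ik}(1-C_{ik}^2)\le2,\qquad K_{ik}(1-C_{ik})\le1,\qquad K_{ik}\langle\sin^2(\phi_i-\phi_k)\rangle\le1,$$

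$$\mathrm{Var}\,\varepsilon_i\le\Delta_i\equiv\sum_k\min(K_{ik},2)\le2d_i .$$

### 1.3. Bound on the inferred couplings

For a ferromagnet, Eqs. (6), (7) and (9) read

$$\hat K_{ij}-K_{ij}=R_{ij}-K_{ij}\langle\sin^2(\phi_i-\phi_j)\rangle, \tag{12}$$

$$(C^{-1})_{ii}-\sum_kK_{ik}=1-\sum_kK_{ik}(1-C_{ik})-R_{ii}.$$

By Lemma 1, $|R_{ij}|\le\sqrt{\Delta_i\Delta_j}$, and the last line lies in $[1-3d_i,1]$. This gives our main result.

**Theorem 1.** *For every finite graph without isolated sites, all couplings $J_{ij}\ge0$, every $T>0$ and all $i\ne j$,*

$$|\hat J_{ij}-J_{ij}|\le T\Big(\sqrt{\Delta_i\Delta_j}+\mathbf 1_{(ij)\in E}\Big)\le T\Big(2\sqrt{d_id_j}+\mathbf 1_{(ij)\in E}\Big). \tag{13}$$

*Moreover, Eq. (1) holds for all $i,j$, including $i=j$.*

No lower bound on the non-zero couplings is needed. The system may be ordered, critical or disordered. One consequence is that the zero-field formula of [6] tends to twice the true coupling as $T\to0$.

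Non-negative external fields along one axis are also covered. They are links to one extra spin. By Schur's formula, the $N\times N$ block of the enlarged inverse is the inverse of $\langle z_i\bar z_j\rangle-\langle z_i\rangle\langle\bar z_j\rangle$. Couplings inferred from this connected matrix obey the last bound in (13), with each degree increased by one.

### 1.4. Zero temperature limit

Fix a connected ferromagnet and let $T\to0$. Set $\phi_1=0$ and $\theta=\phi/\sqrt T$. The energy has a unique non-degenerate minimum. By Laplace's method, $\theta$ converges to the Gaussian field with weight $e^{-\theta\cdot L\theta/2}$, and so do the averages of the polynomially bounded quantities below.

For an oriented link $e=(kl)$ let $X_e=\sqrt{J_e}(\theta_k-\theta_l)$. Let $Y_{ef}$ be the limiting covariance of $X_e$ and $X_f$, which is the transfer current matrix. Then

$$K_e\langle\sin^2(\phi_k-\phi_l)\rangle\to Y_{ee},\qquad \xi_i\to-\frac12\sum_{e\ni i}(X_e^2-Y_{ee}).$$

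The range of $P$ has the basis $z_1$ and $(z_k-z_1)/\sqrt T$, $k\geq2$. Its Gram matrix converges to the invertible Gram matrix of $1$ and $\mathrm i\theta_k$. These limits are orthogonal to centered quadratic forms in $\theta$, so $\|P\xi_i\|\to0$. Wick's theorem now gives

$$R_{ij}\to\frac12\sum_{e\ni i}\sum_{f\ni j}Y_{ef}^2. \tag{14}$$

Let $\mathcal T$ be a spanning tree drawn with probability proportional to $\prod_{e\in\mathcal T}J_e$, and let $D_i$ be the degree of $i$ in $\mathcal T$. The transfer current theorem [18] gives $\mathrm{Prob}(e\in\mathcal T)=Y_{ee}$ and

$$\mathrm{Cov}(\mathbf 1_{e\in\mathcal T},\mathbf 1_{f\in\mathcal T})=\delta_{ef}Y_{ee}-Y_{ef}^2.$$

Inserting this and (14) in (12), we obtain the limiting error.

**Theorem 2.** *For a fixed connected ferromagnet and $i\ne j$,*

$$\lim_{T\to0}\,(\hat K_{ij}-K_{ij})=-\tfrac12\Big[\mathrm{Prob}\big((ij)\in\mathcal T\big)+\mathrm{Cov}(D_i,D_j)\Big].$$

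Suppose $i$ and $j$ are joined by $d$ disjoint paths of length two, with equal couplings. Then $D_i-1$ is binomial with parameters $(d-1,1/2)$, and $D_i+D_j=d+1$. Hence $\hat K_{ij}\to(d-1)/8$. The order $\sqrt{d_id_j}$ in Theorem 1 is therefore optimal.

Locally tree-like graphs do much better. Let $T\to0$, and then $N\to\infty$ along $d$-regular graphs, $d\ge3$, with equal couplings, diverging girth and spectral gap bounded below. The gap lets one approximate the pseudo-inverse of $L$ uniformly by polynomials, so $Y$ converges to its value on the infinite tree. There $|Y_{ef}|=(d-2)/[d(d-1)^{s+1}]$ for distinct links whose nearest ends are at distance $s$. By (14), two sites at distance $\ell\ge2$ receive the spurious coupling

$$\hat K_{ij}\to\tfrac12(d-2)^2(d-1)^{-2\ell}.$$

For $d=6$ and $\ell=2$ this is $0.0128$. It is small, but persists with exact correlations and large $N$, in qualitative agreement with [6].

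## 2. Model with complex couplings

Suppose first that $J_{ij}=\zeta_i|J_{ij}|\bar\zeta_j$ for some phases $\zeta_i$, that is, there is no frustration. The substitution $z_i\to\zeta_iz_i$ turns the model into a ferromagnet and conjugates $C$ by a diagonal unitary matrix. The bound (13) then holds unchanged, with $|K_{ik}|$ in the definition of $\Delta_i$.

Next, fix a Hermitian $J$ whose ground state $\zeta$ is unique up to rotation and has a non-degenerate Hessian in the relative angles. Let $\varphi_k\in(-\pi,\pi]$ be the deviation of $\phi_k-\phi_1$ from its ground state value. The function $(z_i/z_1)\,\partial_i\mathcal H$ depends smoothly on $\varphi$ and vanishes at $\varphi=0$. It is thus a linear form in $\varphi$, up to $O(|\varphi|^2)$. Moreover,

$$z_1\varphi_k=-\mathrm i\,(z_k\zeta_1\bar\zeta_k-z_1)+O(|\varphi|^2).$$

By (4), $\psi_i$ differs from a linear combination of the spins by $O(|\varphi|^2/T)$. Laplace's method gives $\langle|\varphi|^4\rangle=O(T^2)$, so $R$ stays bounded as $T\to0$. Equation (9) then yields

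$$\hat J_{ij}\to\zeta_i\bar\zeta_j\,\mathrm{Re}\,(\bar\zeta_iJ_{ij}\zeta_j). \tag{15}$$

The inference misses the imaginary part of $\bar\zeta_iJ_{ij}\zeta_j$, which is the current carried by the link in the ground state.

This obstruction does not depend on the assumption about the ground state. Comparing (6) with the diagonal of $C^{-1}C=\mathbb I$ gives, for any $J$,

$$R_{ii}=\sum_{k\neq i}(K_{ik}-\hat K_{ik})\,C_{ki}.$$

Suppose that $\hat J\to J$. Then $TR_{ii}\to0$, and hence $TR\to0$. Equation (9) forces $\bar J_{ij}\langle z_i^2\bar z_j^2\rangle\to J_{ij}$. Consequently $\mathrm{Im}(\bar z_iJ_{ij}z_j)\to0$ in mean square on every link. Around a cycle, the product of the factors $\bar z_iJ_{ij}z_j$ equals the product of the $J_{ij}$, which must therefore be real.

**Theorem 3.** *Let $J$ be a fixed Hermitian coupling matrix.*

1. *If $J$ is unfrustrated, (13) holds at all temperatures.*
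2. *If the ground state is unique and non-degenerate up to rotation, then as $T\to0$ the $\hat K_{ij}$ stay bounded on missing links and (15) holds.*
3. *If the product of the couplings around some cycle is not real, $\hat J$ does not converge to $J$ as $T\to0$.*

## 3. Network reconstruction with ordered couplings

In this section all links have the same coupling $J>0$, $K=J/T$ is a number, and the degrees are at most $d$. We say that the graph is *reconstructed* if $\hat K_{ij}$ on every link exceeds $|\hat K_{kl}|$ on every missing link. In the true positive plots of [6], this means that no error occurs before the links are exhausted.

### 3.1. Low and high temperatures

By Theorem 1, links receive at least $K-2d-1$, and missing links at most $2d$ in modulus. The graph is thus reconstructed if $K>4d+1$.

At high temperature we use the Ward identity argument of Aizenman and Simon [19]. Expanding the Gibbs weight shows that every monomial in the $z_l$ and $\bar z_l$ has a non-negative average. For $k\ne i$, the relation $\langle\psi_i\bar z_k\rangle=0$ and (4) then give

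$$C_{ik}\le\frac K2\sum_{j\sim i}C_{jk}.$$

The largest off-diagonal entry $c_*$ of $C$ therefore satisfies $c_*\le K(1+dc_*)/2$. If $Kd<2/3$, this implies $1+dc_*<3/2$. By (8),

$$R_{ii}\le\tfrac14\langle|H_i|^2\rangle\le\tfrac14K^2d\,(1+dc_*)<K/4.$$

The same positivity gives $\langle\cos^2(\phi_i-\phi_j)\rangle\ge1/2$. By (9), links receive more than $K/4$, and missing links less than $K/4$ in modulus. The graph is again reconstructed.

### 3.2. Intermediate temperatures

Assume now that

$$c_0/d\le K\le d/c_0, \tag{16}$$

where $c_0$ is a sufficiently large absolute constant. We take the complete bipartite graph with parts $\mathcal A$ and $\mathcal B$ of sizes

$$|\mathcal A|=n=1+\lceil1/K\rceil,\qquad|\mathcal B|=d.$$

Then $nK\ge1$ and $2\le n\le3/\min(K,1)$. Treating $K\le1$ and $K\ge1$ separately, (16) gives

$$Kd\ge c_0,\qquad d/n\ge c_0/3,\qquad d/n^2\ge c_0K/9. \tag{17}$$

In particular $n\le d$, so the degrees are at most $d$.

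Given $\mathcal B$, the spins of $\mathcal A$ are independent in the common field $H=K\sum_{k\in\mathcal B}z_k$. Given $\mathcal A$, the spins of $\mathcal B$ are independent in the field $H'=K\sum_{i\in\mathcal A}z_i$.

Let $V_c(x)$ and $V_s(x)$ be the variances of $\cos\phi$ and $\sin\phi$ for one spin in a real field $x\geq0$. Then

$$x^2V_c\le2,\qquad V_c+V_s\le\min(1,2/x),\qquad\min(V_c,V_s)\ge\frac{c_1}{(1+x)^2}, \tag{18}$$

for an absolute constant $c_1>0$. The upper bounds follow from Lemma 1 for a single link. The lower bound holds because $V_c$ and $V_s$ are positive and continuous, with $V_c\sim1/(2x^2)$ and $V_s\sim1/x$ at infinity.

Below, $i\ne j$ are two sites of $\mathcal A$, so that $\hat K_{ij}=R_{ij}$.

*The field $H$ is large.* Let $I_0$ be the modified Bessel function, $\gamma=\frac13\ln I_0(1/2)$ and $x_0=\gamma Kd$. Use the normalized measure $d\phi/2\pi$ at each site. If all angles in $\mathcal A$ lie in $[-\pi/3,\pi/3]$, then $|H'|\ge nK/2$. The partition function is therefore at least

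$$3^{-n}I_0(nK/2)^d\ge3^{-n}e^{3nx_0},$$

where we used the convexity of $\ln I_0$ and $nK\ge1$. Configurations with $|H|\le x_0$ have total weight at most $e^{nx_0}$. For large $c_0$, it follows that

$$\mathrm{Prob}(|H|\le x_0)\le e^{-x_0},\qquad 1-C_{ij}=\big\langle(V_c+V_s)(|H|)\big\rangle\le\frac2{x_0}+e^{-x_0}\le\frac18. \tag{19}$$

*The remainders in $\mathcal A$ are close to each other.* By symmetry, (8) and conditional independence,

$$R_{ii}-R_{ij}=\tfrac12\|r_i-r_j\|^2\le\tfrac12\|\xi_i-\xi_j\|^2=\big\langle\mathrm{Var}(\xi_i\mid\mathcal B)\big\rangle.$$

Let $\mu\in[0,Kd]$ be the conditional mean of $\varepsilon_i$ given $\mathcal B$. Writing $\xi_i=z_i(\varepsilon_i-\mu)+z_i(\mu-\langle\varepsilon_i\rangle)$, we find

$$\mathrm{Var}(\xi_i\mid\mathcal B)\le2|H|^2V_c(|H|)+2(\mu-\langle\varepsilon_i\rangle)^2\,(V_c+V_s)(|H|).$$

Lemma 1 gives $\mathrm{Var}\,\mu\le\mathrm{Var}\,\varepsilon_i\le Kd$. With (18) and (19),

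$$R_{ii}-R_{ij}\le4+\frac{4Kd}{x_0}+2(Kd)^2e^{-x_0}\le c_2, \tag{20}$$

where $c_2$ is an absolute constant.

*Their sum is large.* Put $S=\sum_{l\in\mathcal A}z_l^2$. By (8), conditionally on $\mathcal A$, the sum $\sum_{l\in\mathcal A}r_l$ is a constant plus $d$ independent terms

$$\tfrac12KS\,\bar z_k+\beta_kz_k,\qquad k\in\mathcal B,$$

with some coefficients $\beta_k$. For one spin in a real field and complex $\alpha,\beta$,

$$\mathrm{Var}(\alpha\bar z+\beta z)=|\alpha+\beta|^2V_c+|\alpha-\beta|^2V_s\ge2|\alpha|^2\min(V_c,V_s).$$

Rotating the field changes only the phases of $\alpha$ and $\beta$. Since $1+|H'|\le2nK$, each of the $d$ terms has conditional variance at least $c_1|S|^2/(8n^2)$.

The inequality $1-\cos2x\le4(1-\cos x)$ and (19) give $\langle|S|^2\rangle\ge n^2/2$. Therefore

$$n^2R_{ij}+n(R_{ii}-R_{ij})=\Big\|\sum_{l\in\mathcal A}r_l\Big\|^2\ge\frac{c_1d}{16}.$$

Combining this with (20) and (17), for large $c_0$ we obtain

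$$\hat K_{ij}\ge\frac{c_1d}{32\,n^2}\ge\frac{c_1c_0}{288}K>2K.$$

*True links receive less.* By symmetry, $\hat K_{ik}$ is the same for all $i\in\mathcal A$ and $k\in\mathcal B$. Apply the Cauchy–Schwarz inequality for the form $C^{-1}$ to the indicator vectors of the two parts. Since $C^{-1}\preceq G$ and $G$ is diagonal within each part,

$$(nd\,\hat K_{ik})^2\le nG_{ii}\cdot dG_{kk}\le nd\,(1+Kd)(1+Kn)\le(2Knd)^2.$$

Thus $|\hat K_{ik}|\le2K$. We collect the results of the last two subsections.

**Theorem 4.** *Consider zero-field XY ferromagnets with equal couplings $J$ and degrees at most $d$.*

1. *If $T>3Jd/2$ or $T<J/(4d+1)$, every such graph is reconstructed.*
2. *There is an absolute constant $c_0$ such that, whenever $c_0J/d\le T\le Jd/c_0$, some such graph is not reconstructed. On the graph above, every missing link within $\mathcal A$ outranks every true link.*

For large $d$, worst-case reconstruction is therefore re-entrant. On cooling it is lost at $T\asymp Jd$, and it is regained at $T\asymp J/d$.

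### 3.3. Clock spins

The same inference tools are proposed in [6] for the $p$-clock model, in which $z_i^p=1$. For every fixed $p\ge2$, including the Ising case, the low-temperature part of Theorem 4 is false.

Join $i$ and $j$ by three disjoint paths of length two. Let $w=e^{-K(1-\cos(2\pi/p))}$, which tends to zero with $T$. If $z_i\ne z_j$, at least three links are unsatisfied, so $1-C_{ij}=O(w^3)$. The vector $e_i-e_j$ is an eigenvector of $C$, with eigenvalue $1-C_{ij}$. Hence $(C^{-1})_{ii}-(C^{-1})_{ij}$ is at least of order $w^{-3}$.

Its orthogonal complement has dimension four. Consider the aligned configuration and the three configurations with one middle spin turned by $2\pi/p$. Each has probability at least of order $w^2$, and together they span that complement. On this subspace, therefore, $C^{-1}=O(w^{-2})$.

It follows that $(C^{-1})_{ii}+(C^{-1})_{ij}$ and all inferred true links are $O(w^{-2})$. The missing link $(ij)$ instead receives a coupling at least of order $w^{-3}$. It outranks every true link by a factor exponential in $1/T$.

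## 4. Finite data size behavior

We return to general XY ferromagnets. Let $\tilde C$ be the average of $zz^\dagger$ over $M$ independent equilibrium configurations. The vector $y=C^{-1/2}z$ satisfies $\langle yy^\dagger\rangle=\mathbb I$. We show that its length has a tail bound independent of $T$.

Let $U=\sum_{(ij)\in E}K_{ij}[1-\cos(\phi_i-\phi_j)]$. Write $\sigma_{ij}=\cos(\phi_i-\phi_j)$. Equations (6), (7) and Lemma 1 give

$$|y|^2\le z^\dagger Gz=N+2\sum_{(ij)\in E}K_{ij}\Big[\langle\sigma_{ij}-\sigma_{ij}^2\rangle+\langle\sigma_{ij}^2\rangle(1-\sigma_{ij})\Big]\le N+2|E|+2U,$$

where we used $\sigma-\sigma^2\le1-\sigma$.

Let $\langle\cdot\rangle_t$ be the average with couplings $tK$. Lemma 1 gives $\langle U\rangle_t\le|E|/t$, so

$$\ln\langle e^{U/2}\rangle=\int_{1/2}^1\langle U\rangle_t\,dt\le|E|\ln2.$$

By Markov's inequality,

$$\mathrm{Prob}\big(|y|^2>N+5|E|+4x\big)\le e^{-x}. \tag{21}$$

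Fix $0<\epsilon\le1/2$ and $0<\eta<1$, and suppose that

$$M\ge16\,\epsilon^{-2}B\ln(4N/\eta),\qquad B=N+5|E|+4\ln(2M/\eta). \tag{22}$$

By (21), all $M$ samples have $|y|^2\le B$, except with probability $\eta/2$. Also,

$$\big\langle|y|^2\mathbf 1_{|y|^2>B}\big\rangle\le\frac{(B+4)\eta}{2M}\le\frac\epsilon2.$$

The truncated matrix $yy^\dagger\mathbf 1_{|y|^2\le B}$ thus has norm at most $B$, and its mean lies between $(1-\epsilon/2)\mathbb I$ and $\mathbb I$.

We use the matrix Chernoff bound [20]. Take a sum of independent positive semidefinite $N\times N$ matrices of norm at most $B$, whose mean has extreme eigenvalues $\mu_\pm$. For $0\le\delta\le1$, its largest eigenvalue exceeds $(1+\delta)\mu_+$ with probability at most $Ne^{-\delta^2\mu_+/3B}$. Its smallest is below $(1-\delta)\mu_-$ with probability at most $Ne^{-\delta^2\mu_-/2B}$.

With $\delta=\epsilon/2$ and $\mu_\pm\ge3M/4$, each of these probabilities is at most $\eta/4$. Hence $(1-\epsilon)C\preceq\tilde C\preceq(1+\epsilon)C$ with probability at least $1-\eta$. On this event,

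$$\big\|C^{1/2}\tilde C^{-1}C^{1/2}-\mathbb I\big\|_{\rm op}\le2\epsilon.$$

Since $(C^{-1})_{ii}\le G_{ii}\le1+L_{ii}/T$, we obtain the following.

**Theorem 5.** *For any finite zero-field XY ferromagnet, under (22), with probability at least $1-\eta$ the matrix $\tilde C$ is invertible and, for all $i,j$,*

$$\big|(\tilde C^{-1})_{ij}-(C^{-1})_{ij}\big|\le2\epsilon\sqrt{(1+L_{ii}/T)(1+L_{jj}/T)}.$$

Take equal couplings, degrees at most $d$, $T\le J/(10d)$ and $\epsilon=1/(16d)$. By Theorems 1 and 5, the total error on each inferred coupling is at most

$$2d+1+\frac{1+Kd}{8d}\le\frac7{16}K.$$

Keeping the pairs with $-\mathrm{Re}\,(\tilde C^{-1})_{ij}>K/2$ therefore returns the graph exactly. For fixed $\eta$ this takes $M=O(d^3N\ln N)$ samples, independently of $T$.

For Ising spins of large degree, every method needs a number of samples exponential in $dJ/T$ in the worst case [21]. The general guarantees for continuous spins in [22] are logarithmic in $N$, but deteriorate exponentially with the coupling strength. Our bound is better in $T$ and worse in $N$. A factor $N$ is unavoidable for this estimator, since $\tilde C$ is singular when $M<N$.

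## 5. Conclusions

For XY ferromagnets, the inverse correlation matrix equals $L/T$ up to an entrywise error controlled by the degrees alone. Mean-field inference, although derived for dense and weak couplings, is thus also accurate for sparse and strong ones, once its normalization is halved. With equal couplings and large maximum degree $d$, its worst-case failure is confined to a window $J/d\lesssim T\lesssim Jd$, and it occurs throughout that window. Continuous spins are essential to the low-temperature result, and magnetic flux spoils the inferred values.

Several points remain open. The best constant in front of $\sqrt{d_id_j}$ on missing links lies between $1/8$ and $2$. Our constants do not reach the parameters simulated in [6], mean degree $6$ at $T=0.75J$, and Sec. 1.4 suggests that random graphs are far from the worst case. We have no bound uniform in $N$ and $T$ for frustrated couplings. Finally, the Lee–Yang theorem is now available for spins with any number of components [16], which invites an extension of Lemma 1 to those models.
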